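# EXACT OPTIMAL TRACKING OF SEVERAL MOVING ACTIVE PARAMETERS IN LARGE LINEAR REGRESSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $n\le d/2$ of the $d$ taps in a finite impulse response model are active and their positions drift, the optimal tracker is a nonlinear filter over $\binom dn$ structures. We solve this filtering problem exactly for taps that have a common known amplitude, move in one direction around a cyclic delay line, and are conditioned never to collide. The input is white, and the solution concerns the limit where, for fixed $n$ and $d$, the drift rate and the signal-to-noise ratio per sample tend to zero in a fixed ratio $a$. We obtain the stationary law of the posterior explicitly, and an $n\times n$ matrix formula for the minimum mean square error. When $n/d$ is below a threshold depending on $a$, the error has a closed form in the digamma function, up to a term exponentially small in $d$. A recursion with $O(n^2d)$ operations per sample attains the minimum in the limit.

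## 1. INTRODUCTION

The subject of this paper is the time-varying regression

$$y(t)=\sum_{k=1}^d\theta_k(t)u(t-k)+e(t),\tag{1}$$

where $e(t)$ is white Gaussian noise of variance $\sigma^2$ and the input $u$ is observed. Only the taps in a moving set $S(t)$ of size $n$ are active:

$$\theta_k(t)=\begin{cases}\theta_0,&k\in S(t),\\0,&\text{otherwise.}\end{cases}\tag{2}$$

The amplitude $\theta_0$ and the law of the motion are known. The task is to estimate $\theta(t)$ from past data. Two situations motivate the model.

1. *Echoes from moving reflectors.* Each receding reflector gives an active tap whose delay grows by random unit steps. An echo canceller has to follow all of them.

2. *Several faint targets.* At low signal-to-noise ratio, the correlations between $y$ and the delayed inputs act as a sequence of noisy images with $d$ pixels. The problem becomes that of following $n$ identical targets on a closed track.

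For fixed positions, Gustafsson (1997) avoids the search over all structures by discarding the off-diagonal input correlations and thresholding each tap separately. For moving positions he adds a forgetting factor, an extension he describes as ad hoc. This leaves two questions. How well can moving taps be tracked at all? Must one pay in accuracy for not enumerating the structures? We answer both for the motion and the limit defined in Section 2.

The obstacle is that the limiting optimal tracker is a Wonham filter with $\binom dn$ states. Wonham (1965) found its stationary law for two states. For more states, ergodicity (Chigansky 2006) and slow-switching asymptotics (Khasminskii and Zeitouni 1996) are available, but we know of no earlier explicit law. The tracking of a single walker has been related to directed polymers by Kim and Lamacraft (2024), McCulloch and Nahum (2026) and Gerbino *et al.* (2026), the last including the log-gamma polymer. Our results hold for every number of walkers up to $d/2$, every finite $d$ and every value of $a$.

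Several ingredients come from other fields.

- Determinants for non-colliding paths are due to Karlin and McGregor (1959). O'Connell (2012) uses them for the polymer of O'Connell and Yor (2001).
- For $n=1$ and observations containing noise only, the invariant measure is that of the periodic polymer; see Corwin *et al.* (2024).
- The function $W$ and the measure $\omega$ below occur in the work of Marsh and Rietsch (2020) on mirror symmetry, and equation (29) is a case of their main theorem. Solving such equations by exterior powers is also known (Galkin *et al.* 2016).
- The dual matrix $\Psi^*$ is the twist of Marsh and Scott (2016) and Muller and Speyer (2017), who prove its positivity. The shift flow in Lemma 4 is studied by Karp (2019).

We prove what we need about $W$, $\omega$ and $\Psi^*$. The new step is to show that the twist turns the time reversal of the filtering equation into its transpose. This yields both the stationary law and the error.

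## 2. NOTATION

Throughout, $1\le n\le d/2$, and lags are counted modulo $d$. A *structure* is an $n$-subset $S$ of $\{1,\dots,d\}$. There are $N=\binom dn$ of them. Write $S\to S'$ if $S'$ arises by advancing one element of $S$ to the next lag, which must be vacant. The matrix $B$ defined by

$$(Bp)_S=\sum_{S'\to S}p_{S'}$$

is nonnegative and irreducible.

Let $\epsilon=(-1)^{n-1}$. The rows $\Psi_k$ of a $d\times n$ matrix are extended to all integers by $\Psi_{k+d}=\epsilon\Psi_k$. For $k_1<\dots<k_n<k_1+d$, the determinant of $\Psi_{k_1},\dots,\Psi_{k_n}$ then depends only on the corresponding structure $S$. We call it $p_S(\Psi)$. Define the shift $C$ by $(C\Psi)_k=\Psi_{k-1}$. By multilinearity, the derivative of $p$ in the direction $C\Psi$ is $Bp$, and in the direction $C^T\Psi$ it is $B^Tp$.

For $l=1,\dots,n$, put

$$q_l=2l-n-1,\qquad \zeta_l=e^{i\pi q_l/d},\qquad H_{kl}=\zeta_l^k .$$

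By Vandermonde's formula, $p_S(H)$ is a constant multiple of

$$h(S)=\prod_{i<j}\sin\frac{\pi(k_j-k_i)}d>0.\tag{3}$$

The columns of $H$ are eigenvectors of $C$ and $C^T$, so

$$Bh=B^Th=\lambda h,\qquad \lambda=\sum_l\zeta_l=\sum_l\cos\frac{\pi q_l}{d}.\tag{4}$$

This is the Perron eigenvalue and is simple. Let $H_0$ be a real basis of the column space of $H$ with $p(H_0)=h$.

**The motion.** The set $S(t)$ is a stationary Markov chain. If $S'$ arises from $S$ by advancing $j\ge0$ taps simultaneously by one step, the transition probability is

$$P(S,S')=\frac{\nu^j\,h(S')}{\kappa\,h(S)},\qquad \kappa=\prod_l(1+\nu\zeta_l).\tag{5}$$

This describes $n$ independent walkers, each stepping with odds $\nu$, conditioned never to collide. The stationary law is proportional to $h^2$.

**The limit model.** Put $\rho=\theta_0^2/\sigma^2$ and $\nu=a\rho$, and measure time by $\tau=\rho t$. As $\rho\to0$ we shall obtain a stationary chain $S(\tau)$ with rates $a\,h(S')/h(S)$ for $S\to S'$, observed through

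$$dY_k=1\{k\in S(\tau)\}\,d\tau+dV_k,\qquad k=1,\dots,d.\tag{6}$$

Here the $V_k$ are standard Brownian motions, independent of each other and of the chain. Let $\pi$ be the posterior law of $S(0)$ given the whole past, and let $m_k=\sum_{S\ni k}\pi(S)$. The minimum mean square error is

$$M=E\sum_k\big(1\{k\in S(0)\}-m_k\big)^2=n-E\sum_km_k^2.\tag{7}$$

**The state space.** Consider real matrices $\Psi$ with all $p_S>0$. A function has *degree* $j$ if $f(\Psi A)=(\det A)^jf(\Psi)$ whenever $\det A>0$. Functions of degree zero depend only on the column space. These column spaces form the positive Grassmannian $\mathbb G$.

For the intervals $J_k=\{k,\dots,k+n-1\}$, define

$$w_k=\frac{(Bp)_{J_k}}{p_{J_k}}=\frac{p_{\{k-1,k+1,\dots,k+n-1\}}}{p_{J_k}},\qquad W=\sum_{k=1}^dw_k,\qquad b_k=w_{k+1}-w_k.\tag{8}$$

The dual matrix $\Psi^*$ has rows determined by

$$\langle\Psi^*_k,\Psi_{k+j}\rangle=\delta_{j0},\qquad 0\le j\le n-1.\tag{9}$$

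Its minors $p^*_S$ have degree $-1$. Set

$$F=\sum_Sh(S)p_S,\qquad F^*=\sum_Sh(S)p^*_S.\tag{10}$$

By the Cauchy–Binet formula, $F=\det H_0^T\Psi$ and $F^*=\det H_0^T\Psi^*$. Finally, with $\upsilon$ the rotation-invariant measure on the Grassmannian, define on $\mathbb G$

$$d\omega=\frac{\|p\|^d}{\prod_kp_{J_k}}\,d\upsilon,\qquad d\mu_\beta=e^{-\beta W}d\omega\quad(\beta>0).\tag{11}$$

## 3. OUTLINE AND SUMMARY

The first four statements concern the limit model (6).

*Posterior:*

$$\pi(S)=\frac{h(S)p_S(\Psi)}{F(\Psi)},\qquad m_k=\big[\Psi(H^T\Psi)^{-1}H^T\big]_{kk},\tag{12}$$

where

$$d\Psi_k=a\Psi_{k-1}\,d\tau+\Psi_k\,dY_k.\tag{13}$$

*Stationary law of the posterior:*

$$\text{const}\cdot F\,F^*\,e^{-aW}\,d\omega.\tag{14}$$

*Minimum error:* Let $X(\beta)$ be the $d\times n$ matrix with entries

$$X_{kl}(\beta)=\frac1{2\pi i}\int_{\operatorname{Re}s=c}\Gamma(s)^d\beta^{-sd}e^{i\pi q_ls}\Big(\frac s\beta\Big)^{d-k}ds,\qquad c>0.\tag{15}$$

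The integrals converge because $|q_l|<d/2$. With $X=X(a)$ and $\Lambda=\operatorname{diag}(1,\dots,d)$,

$$M=\frac2d\Big\{\operatorname{tr}\big[(H^TX)^{-1}H^T\Lambda X\big]-\frac{n(n+1)}2\Big\}.\tag{16}$$

*Minimum error for $n\le\alpha_0(a)d$:* With $z_l=a\zeta_l$ and $\psi=\Gamma'/\Gamma$,

$$\begin{aligned}M={}&2\sum_{l}z_l\big(\psi(1+z_l)-\log a\big)\\&+\frac2d\sum_{l<r}\big(\pi(z_r-z_l)\cot\pi(z_r-z_l)-1\big)+O(e^{-c_2d}).\end{aligned}\tag{17}$$

In the sampled model (1), the exact likelihood contains the products $u(t-k)u(t-l)$, $k\ne l$, and these destroy the form (12). Discarding them, as Gustafsson does for fixed taps, restores it.

*Simplified recursion:* Start from $\Psi=H_0$ and compute

$$\Psi_k(t)=\exp\Big(\frac{\theta_0u(t-k)y(t)}{\sigma^2}-\frac{\rho\,u(t-k)^2}2\Big)\big(\Psi_k(t-1)+\nu\Psi_{k-1}(t-1)\big).\tag{18}$$

Estimate $\theta_k(t)$ by $\theta_0m_k$, with $m_k$ given by (12). For white input and $\rho\to0$, this loses nothing against the best estimator.

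## 4. PROOF OF THE EXACT SOLUTION

The statements above are established by five theorems:

- The posterior is a determinant (Theorem 1).
- Its stationary law is (14) (Theorem 2).
- The minimum error is (16) (Theorem 6).
- For sparse models this reduces to (17) (Theorem 7).
- The recursion (18) attains the minimum in the limit (Theorem 8).

Let $T_k$ be the vector field that scales row $k$, and $D$ the vector field $\Psi\mapsto C\Psi$. Both preserve degree and descend to $\mathbb G$. Note that $T_kp_S=1_S(k)p_S$ and $Dp=Bp$. Define

$$\mathcal A_\beta=\tfrac12\sum_k(T_k^2-T_k)+\beta D,\qquad \mathcal G=\mathcal A_a+\sum_km_kT_k.\tag{19}$$

Then $\mathcal A_\beta p=\beta Bp$ and $\mathcal A_\beta F=\beta\lambda F$.

**Theorem 1.** In the limit model, the posterior has the form (12), where the column space of $\Psi$ lies in $\mathbb G$ and evolves by (13). This column space is a diffusion with generator $\mathcal G$, and its steady-state law is the only invariant probability of that diffusion.

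*Proof:* Write the unnormalized posterior as $e^{-a\lambda\tau}h(S)p_S$. By (4), the Zakai equation (Liptser and Shiryaev 2001) becomes

$$dp_S=a(Bp)_S\,d\tau+p_S\sum_{k\in S}dY_k.\tag{20}$$

The minors of a solution of (13) satisfy (20). There is no Itô correction, since a determinant is linear in each row and different rows have independent noises. The stationary prior corresponds to $\Psi=H_0$. Also $m_k=T_kF/F$, which gives the second formula in (12).

The fundamental matrix of (20) over any time interval has strictly positive entries, because $B$ is irreducible. By the theorem of Birkhoff (1957), each unit interval contracts Hilbert's projective metric by a factor less than one. These factors form a stationary ergodic sequence. Hence, as in Atar and Zeitouni (1997), the image of the nonnegative cone over $[-L,0]$ has projective diameter $\delta_L\to0$ almost surely.

The images are nested, so they shrink to one strictly positive ray. By martingale convergence this ray gives $\pi$. It is a limit of vectors of minors, and therefore represents a point of $\mathbb G$.

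The innovations $Y_k-\int m_k\,d\tau$ are independent Brownian motions, so the generator is $\mathcal G$. Given an invariant probability, draw $\Psi(-L)$ from it and draw $S(-L)$ from (12). The mean of (12) is then invariant for the chain, so the chain is stationary. The posterior at time 0 has the given law and is within $\delta_L$ of the steady-state posterior. Letting $L\to\infty$ proves uniqueness. $\square$

**Theorem 2.** For all $a>0$ and $1\le n\le d/2$, the steady-state law of the column space of $\Psi$ is (14).

**Remark 3.** For $n=1$ the density of $\pi$ on the simplex is proportional to

$$\frac1{\prod_k\pi_k}\Big(\sum_k\frac1{\pi_k}\Big)\exp\Big(-a\sum_k\frac{\pi_{k-1}}{\pi_k}\Big).$$

The case $d=2$ is Wonham's formula.

*Proof:* By Lemmas 4 and 5 below, $FF^*d\mu_a$ is a finite positive measure. Since $m_k=T_kF/F$, every smooth compactly supported $\phi$ on $\mathbb G$ satisfies

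$$F\,\mathcal G\phi=\mathcal A_a(F\phi)-a\lambda F\phi.$$

By (4) and (26), $\mathcal A_a^\sharp F^*=a\lambda F^*$. The duality (25) therefore gives

$$\int(\mathcal G\phi)FF^*d\mu_a=\int F\phi\,\big(\mathcal A_a^\sharp F^*-a\lambda F^*\big)d\mu_a=0.$$

The diffusion has smooth coefficients and stays in $\mathbb G$, so its martingale problem is well posed. By Echeverría's theorem (Ethier and Kurtz 1986, Theorem 4.9.17), a probability that annihilates $\mathcal G\phi$ for all such $\phi$ is invariant. Theorem 1 identifies it as the steady-state law. $\square$

**Lemma 4.** The following hold on $\mathbb G$.

(a) We have $p^*_{J_k}=1/p_{J_k}$ and

$$T_kW=b_k,\qquad \sum_kT_kb_k=2W,\qquad DW=-\tfrac12\sum_kb_k^2,\tag{21}$$

$$T_kp_S^*=-1_S(k)p_S^*,\qquad Dp_S^*=-(B^Tp^*)_S+p_S^*\sum_{k\in S}b_k.\tag{22}$$

(b) $W\ge1$, and $p_S/p_{S'}\le W^N$ for all $S,S'$.

(c) $W\ge d\lambda$, and all $p_S^*$ are positive.

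*Proof:* (a) By (9), the matrix $\langle\Psi_i^*,\Psi_j\rangle$, $i,j\in J_k$, is triangular with unit diagonal. This gives $p^*_{J_k}p_{J_k}=1$.

From (8), $T_jw_k=(\delta_{j,k-1}-\delta_{j,k})w_k$, and from (9), $T_j\Psi_k^*=-\delta_{jk}\Psi_k^*$. These give all the identities involving $T_k$.

Cramer's rule shows that $w_k=\langle\Psi_k^*,\Psi_{k-1}\rangle$. Differentiating (9) yields

$$\langle D\Psi_k^*,\Psi_{k+j}\rangle=-\langle\Psi_k^*,\Psi_{k+j-1}\rangle ,$$

which is $-w_k$ for $j=0$, $-1$ for $j=1$, and $0$ for $2\le j\le n-1$. The vector $-\Psi^*_{k+1}+b_k\Psi_k^*$ has the same inner products with the basis $\Psi_k,\dots,\Psi_{k+n-1}$. Thus

$$D\Psi_k^*=-\Psi_{k+1}^*+b_k\Psi_k^*,\tag{23}$$

and (22) follows. With $v_k=\langle\Psi_k^*,\Psi_{k-2}\rangle$, equation (23) gives $Dw_k=-v_{k+1}+b_kw_k+v_k$. Summing around the cycle, $DW=\sum b_kw_k=-\frac12\sum b_k^2$.

(b) Let $R\subset\{k+1,\dots,k+d-2\}$ have $n-1$ elements, and consider the ratio $p_{R\cup\{k-1\}}/p_{R\cup\{k\}}$. Suppose $k<x<x'$, with $x\notin R$ and $x'\in R$. Suppressing the common indices $R\setminus\{x'\}$, the three-term Plücker relation is

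$$p_{k-1,x}\,p_{k,x'}=p_{k-1,k}\,p_{x,x'}+p_{k-1,x'}\,p_{k,x}.$$

Replacing $x'$ by $x$ therefore increases the ratio. It is largest for $R=\{k+1,\dots,k+n-1\}$, where it equals $w_k$.

Hence $p_{S'}/p_S\le W$ whenever $S'\to S$. Multiplying along a closed sequence of moves gives $W\ge1$. Any structure is reached from any other in at most $N$ moves, which gives the bound.

(c) The flow of $D$ sends $p$ to $e^{\tau B}p$. It stays in $\mathbb G$ and, by the Perron–Frobenius theorem, converges to the point $H_0$. In particular $\mathbb G$ is connected. At $H_0$ all $w_k$ equal $\lambda$, and $W$ does not increase along the flow by (21). So $W\ge d\lambda$.

At $H_0$ we have $CH_0=H_0A$ with $\operatorname{tr}A=\lambda$. Since $p^*$ has degree $-1$, it follows that $Dp^*=-\lambda p^*$ there. As $b_k=0$ at this point, (22) gives $B^Tp^*=\lambda p^*$. Thus $p^*$ is a multiple of $h$, and the multiple is positive by (a).

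The subset of $\mathbb G$ where all $p_S^*>0$ is therefore nonempty, and it is open. On this subset, (b) applied to $\Psi^*$ gives $p_S^*\ge p^*_{J_1}W(\Psi^*)^{-N}$. The function $W(\Psi^*)$ is continuous on all of $\mathbb G$, because its denominators $p^*_{J_k}$ never vanish. The subset is thus also closed, and so equals $\mathbb G$. $\square$

Call a function *regular* if it is a polynomial in the entries of $\Psi$ and the $1/p_{J_k}$. This class contains $p_S$, $p_S^*$ and $w_k$, and is closed under $T_k$ and $D$.

**Lemma 5.** Let $\beta>0$. Every regular $\phi$ of degree zero is $\mu_\beta$-integrable, and

$$\int T_k\phi\,d\mu_\beta=\beta\int b_k\phi\,d\mu_\beta,\qquad \int D\phi\,d\mu_\beta=\int(W+\beta DW)\phi\,d\mu_\beta.\tag{24}$$

For regular $f$ and $g$ of degrees $1$ and $-1$,

$$\int(\mathcal A_\beta f)g\,d\mu_\beta=\int f(\mathcal A_\beta^\sharp g)\,d\mu_\beta,\tag{25}$$

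where

$$\mathcal A_\beta^\sharp=\tfrac12\sum_k(T_k^2+T_k)-\beta D-\beta\sum_kb_kT_k.$$

The same holds if $f$ is multiplied by a smooth compactly supported function on $\mathbb G$. Moreover,

$$\mathcal A_\beta^\sharp p^*=\beta B^Tp^*,\qquad \mathcal A_\beta^\sharp\frac1{p_{J_k}}=\frac{\beta w_{k+n}}{p_{J_k}}.\tag{26}$$

*Proof:* Represent a point of $\mathbb G$ by a matrix with orthonormal columns, so that $\|p\|=1$. By Lemma 4(b), each $1/p_S$ is at most a constant times $W^N$. Consequently the sets $\{W\le R\}$ are compact. Both $d\omega/d\upsilon$ and every regular function of degree zero are bounded by a constant times a power of $W$.

This proves integrability. It also justifies integration by parts: insert a smooth cutoff $\chi(W/R)$ and let $R\to\infty$.

An invertible $d\times d$ matrix $A$ acts on the Grassmannian with $\upsilon$-Jacobian

$$|\det A|^n\big(\|p(\Psi)\|/\|p(A\Psi)\|\big)^d.$$

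By (11), the vector field $U:\Psi\mapsto A\Psi$ therefore has $\omega$-divergence

$$n\operatorname{tr}A-\sum_k\frac{Up_{J_k}}{p_{J_k}}.$$

For $T_k$ this is $n-n=0$, and for $D$ it is $-W$. This proves (24).

Apply (24) to products of total degree zero. The adjoints of $T_k$ and $D$ are $-T_k+\beta b_k$ and $-D+W+\beta DW$. Hence the adjoint of $\mathcal A_\beta$ is $\mathcal A_\beta^\sharp$ plus multiplication by

$$-\frac\beta2\sum T_kb_k+\frac{\beta^2}2\sum b_k^2-\frac\beta2\sum b_k+\beta W+\beta^2DW.$$

This vanishes by (21) and $\sum b_k=0$, proving (25).

The first identity in (26) follows from (22). For the second, the terms $T_j^2+T_j$ contribute nothing, and the remaining terms give

$$\beta\Big(w_k+\sum_{j\in J_k}b_j\Big)\Big/p_{J_k}=\beta w_{k+n}/p_{J_k}.\qquad\square$$

**Theorem 6.** For all $a>0$ and $1\le n\le d/2$, the matrix $H^TX(a)$ is invertible, and the minimum error in the limit model is (16).

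*Proof:* Put $\mathcal N(\beta)=\int FF^*d\mu_\beta$.

*Step 1. The error in terms of $\mathcal N$.* By Itô's formula, the drift of $\log(p_{J_k}/F)$ is

$$aw_k-\frac n2+\sum_{j\in J_k}m_j-a\lambda-\frac12\sum_jm_j^2.$$

This process is stationary. It and its drift are integrable by Theorem 2 and Lemmas 4 and 5, and its martingale part has bounded coefficients. The drift therefore has mean zero.

Average over $k$, and use $\sum_jm_j=n$ and $EW=-\mathcal N'(a)/\mathcal N(a)$. With (7) this gives

$$M=2n-\frac{2n^2}d+2a\lambda+\frac{2a}d\,\frac{\mathcal N'(a)}{\mathcal N(a)}.\tag{27}$$

*Step 2. Removal of the dual matrix.* By (25) and (26), the vector $\int Fp^*d\mu_\beta$ is an eigenvector of $B^T$ with eigenvalue $\lambda$. It is therefore a multiple of $h$, and is determined by its entry at $J=\{d-n+1,\dots,d\}$. Since $p_J^*=1/p_J$,

$$\mathcal N(\beta)=\frac{\|h\|^2}{h(J)}\sum_Sh(S)I_S(\beta),\qquad I_S(\beta)=\int\frac{p_S}{p_J}\,d\mu_\beta.\tag{28}$$

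*Step 3. A differential equation.* Write $\langle w_k\rangle=\int w_k(p_S/p_J)\,d\mu_\beta$. Equations (25) and (26), with $f=p_S$ and $g=1/p_J$, give $\langle w_1\rangle=(BI)_S$. The first identity in (24) gives

$$\beta\big(\langle w_{k+1}\rangle-\langle w_k\rangle\big)=\big(1_S(k)-1_J(k)\big)I_S.$$

These relations determine all the $\langle w_k\rangle$, whose sum is $-I_S'$. Therefore

$$\beta I_S'=-\beta d\,(BI)_S-\Big(\sum_{k\in S}(d-k)-\frac{n(n-1)}2\Big)I_S.\tag{29}$$

By Lemma 4(c), $I(\beta)=O(e^{-\beta d\lambda})$ as $\beta\to\infty$.

*Step 4. Uniqueness.* Call a solution of (29) *fast* if it is $O(\beta^ce^{-\beta d\lambda})$ for some $c$. Split a solution into its component $I^0$ along $h$ and its orthogonal part $I^\perp$. By (4), $B$ preserves this splitting. On $h^\perp$, the symmetric part of $B$ has largest eigenvalue $\lambda_2<\lambda$.

For large $\beta$, the cone $|I^0|\le|I^\perp|$ is forward invariant. Indeed, on its boundary the derivative of $\log(|I^0|/|I^\perp|)$ is at most $-d(\lambda-\lambda_2)+O(1/\beta)$. Inside the cone, the derivative of $\log|I^\perp|$ is at least $-d\lambda_2-O(1/\beta)$, so a nonzero solution there is not fast.

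A nonzero fast solution thus has $I^0\ne0$ at every large $\beta$. The fast solutions consequently form a space of dimension at most one.

*Step 5. An explicit solution.* Put $g_l(s)=\Gamma(s)^d\beta^{-sd}e^{i\pi q_ls}$. Then

$$g_l(s)(s/\beta)^d=\epsilon\,g_l(s+1).\tag{30}$$

Shifting the contour shows that (15) with $k=0$ equals $\epsilon X_{dl}$, in agreement with our row convention. Differentiation under the integral gives

$$\beta X_{kl}'=-\beta d\,X_{k-1,l}-(d-k)X_{kl}.$$

Hence $\beta^{n(n-1)/2}p(X)$ solves (29). The functions $X_{dl}$ are linearly independent, by uniqueness of the Mellin transform. The columns of $X$ are thus independent solutions of a linear system, and $p(X)\ne0$.

To see that this solution is fast, put $\varphi=-\pi q_l/d\in(-\pi/2,\pi/2)$ and take $c=\beta\cos\varphi$ in (15). By Stirling's formula, $|g_l(\beta\xi)|$ is bounded, up to powers of $\beta$ and $|\xi|$, by

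$$\exp\big(\beta d\operatorname{Re}[\xi\log\xi-\xi-i\varphi\xi]\big).$$

On the line $\operatorname{Re}\xi=\cos\varphi$, this real part is strictly concave and decreases linearly at infinity. Its maximum is $-\cos\varphi$, attained at $\xi=e^{i\varphi}$. Column $l$ is therefore $O(\beta^{c'}e^{-\beta d\cos\varphi})$ for some $c'$, and by (4) the minors are fast.

Step 4 now shows that $I$ is a constant multiple of $\beta^{n(n-1)/2}p(X)$. By (28) and the Cauchy–Binet formula,

$$\mathcal N(\beta)=\text{const}\cdot\beta^{n(n-1)/2}\det H^TX(\beta).\tag{31}$$

Since $\mathcal N>0$, the determinant is nonzero. Finally, insert (28) and (29) into (27) and use $B^Th=\lambda h$. This gives

$$M=\frac2d\Big\{\frac{\sum_Sh(S)p_S(X)\sum_{k\in S}k}{\sum_Sh(S)p_S(X)}-\frac{n(n+1)}2\Big\}.$$

The quotient is the derivative at $x=0$ of $\log\det H^Te^{x\Lambda}X$, which is the trace in (16). $\square$

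**Theorem 7.** For every $a>0$ there are constants $\alpha_0\in(0,1/2]$ and $c_1,c_2>0$, depending only on $a$, such that (17) holds for all $1\le n\le\alpha_0d$, with remainder at most $c_1e^{-c_2d}$ in absolute value.

*Proof:* Let $\beta$ range over a small complex disc centred at $a$, and write $z_l=\beta\zeta_l$. Take the disc and $\alpha_0$ so small that (15) is analytic there, $|\beta|\ge a/2$, and $|z_l-a|\le\min(1/4,a/2)$.

Summing a geometric series and using (30),

$$(H^TX)_{lj}=\frac{\epsilon\beta\zeta_l}{2\pi i}\int_{\mathcal L}\frac{g_j(s+1)-g_j(s)}{s-z_l}\,ds,$$

where $\mathcal L$ is the line $\operatorname{Re}s=a+\frac12$. In the first term, move the contour one unit to the left. This collects the residue $g_j(z_l+1)$, which equals $g_j(z_l)$ by (30). Thus

$$\frac{(H^TX)_{lj}}{\epsilon\beta\zeta_l}=g_j(z_l)+\frac1{2\pi i}\int_{\mathcal L}\frac{g_j(s)\,ds}{(s-1-z_l)(s-z_l)}.$$

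Put $\gamma(s)=(\Gamma(s)\beta^{-s})^d$. Trigonometric interpolation gives

$$e^{i\pi q_js}=\sum_rL_r(s)e^{i\pi q_jz_r},\qquad L_r(s)=\prod_{l\ne r}\frac{\sin\pi(s-z_l)}{\sin\pi(z_r-z_l)}.$$

Factoring out the matrix $(g_j(z_r))$, whose determinant is of Vandermonde type, we find

$$\det H^TX=\text{const}\cdot\beta^n\prod_l\gamma(z_l)\prod_{l<r}\sin\pi(z_r-z_l)\cdot\det(\mathrm{Id}+\Delta),\tag{32}$$

where

$$\Delta_{lr}=\frac1{2\pi i\,\gamma(z_r)}\int_{\mathcal L}\frac{\gamma(s)L_r(s)\,ds}{(s-1-z_l)(s-z_l)}.$$

It remains to bound $\Delta$. Strict log-convexity of $\Gamma$ gives

$$\eta=\log\frac{\sqrt a\,\Gamma(a)}{\Gamma(a+\frac12)}>0.$$

Write $Q=\Gamma(a)a^{-a}$. After shrinking the disc and $\alpha_0$, we have three estimates.

First, $|\gamma(z_r)|\ge Q^de^{-\eta d/4}$ by continuity.

Second, on $\mathcal L$ we have $|\sin\pi(s-z_l)|\le e^{\pi(|\operatorname{Im}s|+1/4)}$. Also $|\Gamma(s)|$ is at most $\Gamma(a+\frac12)$ there and decays exponentially. Consequently

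$$|\gamma(s)|\prod_{l\ne r}|\sin\pi(s-z_l)|\le Q^de^{-3\eta d/4}.$$

Third, $|\sin\pi z|\ge2|z|$ for $|z|\le\frac12$, and $|z_r-z_l|\ge2a|r-l|/d$. Hence

$$\prod_{l\ne r}|\sin\pi(z_r-z_l)|\ge\Big(\frac{4a}d\Big)^{n-1}(r-1)!\,(n-r)!\ge\Big(\frac{2a(n-1)}{ed}\Big)^{n-1}\ge e^{-\eta d/4}.$$

For $n=1$ the product is empty. The last inequality uses $x\log x\to0$ as $x\to0$.

Together these give $|\Delta_{lr}|=O(e^{-\eta d/4})$, uniformly on the disc. For large $d$, $\log\det(\mathrm{Id}+\Delta)$ is therefore analytic and $O(n^2e^{-\eta d/4})$. By Cauchy's estimate, the same bound holds for its derivative at $a$.

Insert (31) and (32) into (27). The identities $\sum z_l=a\lambda$ and $z\psi(z)+1=z\psi(1+z)$ turn the result into (17). The finitely many remaining pairs $(n,d)$ are covered by enlarging $c_1$. $\square$

**Theorem 8.** Fix $a>0$ and $1\le n\le d/2$. Consider (1), (2) and (5) with $\nu=a\rho$. Suppose that $u$ is stationary and ergodic with $Eu(t)u(t-j)=\delta_{j0}$, and that $u$, $e$ and $S$ are independent. As $\rho\to0$, both of the following tend to $M$:

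(i) the minimum of $E\|\hat\theta(t)-\theta(t)\|^2/\theta_0^2$ over all estimators using the entire past;

(ii) the upper limit, as $t\to\infty$, of the same error for the recursion (18).

*Proof:* Consider a window of rescaled length $L$ ending at the present time. With sums starting at the beginning of the window, put

$$Y_k^\rho(\tau)=\frac{\theta_0}{\sigma^2}\sum_{t\le\tau/\rho}u(t-k)y(t),\qquad R^\rho_{kl}(\tau)=\rho\sum_{t\le\tau/\rho}u(t-k)u(t-l).$$

By the ergodic theorem, $R^\rho_{kl}(\tau)\to\tau\delta_{kl}$ uniformly on $[0,L]$, in probability. The rescaled chain $S^\rho$ converges in law to the chain of the limit model. Its number of jumps has exponential moments of every order, bounded uniformly for small $\rho$.

The process $Y_k^\rho$ is $\sum_l\int1\{l\in S^\rho\}\,dR^\rho_{kl}$ plus a noise term. Given $u$, the noise terms are jointly Gaussian with independent increments and covariance $R^\rho$, and are independent of $S^\rho$. Hence $(S^\rho,Y^\rho)$ converges in law to $(S,Y)$ of (6).

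The exact Bayes filter propagates its posterior across the window by a matrix. Entry $(S',S)$ of this matrix is the expectation of

$$1\{\tilde S(L)=S'\}\exp\Big(\sum_k\int1\{k\in\tilde S\}\,dY_k^\rho-\frac12\sum_{k,l}\int1\{k,l\in\tilde S\}\,dR_{kl}^\rho\Big)$$

over an independent copy $\tilde S$ of the chain started at $S$.

Expanding the minors in (18) by multilinearity produces the weights $\nu^j$ in (5). So the recursion propagates $h(S)p_S$, up to a scalar, by the same matrix with the terms $k\ne l$ deleted.

Both exponents are finite sums of increments. They are bounded by a constant times

$$(1+\text{number of jumps of }\tilde S)\,(\|Y^\rho\|_\infty+\|R^\rho\|_\infty).$$

By Skorokhod representation and uniform integrability, both matrices converge in law, jointly with $S^\rho(L)$, to the Zakai propagator of the limit model.

That propagator has positive entries, and its image has projective diameter distributed as $\delta_L$. Whatever the two filters hold at the start of the window, their outputs are therefore asymptotically within this diameter of the steady-state posterior. The loss is bounded and continuous. Let $\rho\to0$ and then $L\to\infty$. $\square$

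## 5. IMPLEMENTATION

The estimate is unchanged when $\Psi$ is multiplied on the right by an invertible matrix, and this can be used to normalize the recursion. The matrix $H_0^T\Psi$ is always invertible, since its determinant is $F>0$.

**Algorithm 1.** Set $\Psi=H_0$. For each new sample:

1. Update all rows by (18), using $\Psi_0=\epsilon\Psi_d$.
2. Replace $\Psi$ by $\Psi(H_0^T\Psi)^{-1}$.
3. Output $\hat\theta_k=\theta_0\sum_l\Psi_{kl}(H_0)_{kl}$ for $k=1,\dots,d$.

The algorithm stores $O(nd)$ numbers and uses $O(n^2d)$ arithmetic operations per sample. No threshold or forgetting factor has to be chosen.

## 6. APPLICATION TO ECHO TRACKING

For three echoes in a delay line of length 100, the Bayes filter ranges over 161,700 structures. The state of Algorithm 1 is a $100\times3$ matrix. For white input, $M/n$ is the limiting fraction of the echo power that the best estimate of $\theta(t)$ leaves unexplained.

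Theorem 7 evaluates this fraction for long delay lines. If $d\to\infty$ and $n/d\to\alpha<\alpha_0(a)$, the sums in (17) are Riemann sums. With $z=ae^{i\varphi}$ and $z'=ae^{i\varphi'}$,

$$\begin{aligned}\frac Md\to{}&\frac1\pi\int_{-\pi\alpha}^{\pi\alpha}z\big(\psi(1+z)-\log a\big)\,d\varphi\\&+\frac1{4\pi^2}\int_{-\pi\alpha}^{\pi\alpha}\!\int_{-\pi\alpha}^{\pi\alpha}\big(\pi(z-z')\cot\pi(z-z')-1\big)\,d\varphi\,d\varphi'.\end{aligned}$$

If $n/d\to0$, formula (17) gives

$$\frac Mn\to2a\big(\psi(1+a)-\log a\big).$$

Some values of this limit are listed below.

| $a=\nu/\rho$ | 0.01 | 0.1 | 1 | 10 |
|---|---|---|---|---|
| limit of $M/n$ | 0.081 | 0.376 | 0.846 | 0.983 |

For slow drift the limit is asymptotic to $2a\log(1/a)$. For fast drift it is $1-1/(6a)+O(a^{-3})$. In these statements $\rho\to0$ is taken before $d\to\infty$.

## 7. CONCLUSIONS

For equal known amplitudes and one-directional, non-colliding motion on a cyclic delay line, the white-noise tracking problem has an exact solution for every $n\le d/2$ and every $a>0$. Both the stationary law of the posterior and the minimum error are explicit. With white input and vanishing signal-to-noise ratio per sample, the minimum is attained by a recursion of polynomial complexity. In this setting, neither discarding the off-diagonal input correlations nor avoiding the enumeration of structures costs any accuracy.

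We have not treated unequal or unknown amplitudes, motion in both directions, or coloured input. The convergence in Theorem 8 is proved for fixed $n$ and $d$. Whether the closed form (17) extends beyond the density $\alpha_0(a)$ remains open.
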